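# Optimal Exponents for Controlling Wasserstein Distances by Kernel Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vayer and Gribonval proved that $W_p\lesssim \mathrm{MMD}^{\delta}$ with $\delta=\frac{r-p}{p(d+2r)}$ for densities on $\mathbb R^d$ with bounded $r$-th moment and bounded $H^s$ norm. They assume that the Fourier transform of the kernel is positive and decays no faster than $|\omega|^{-2a}$, and that $s\ge a$. They asked whether exponents above $1/(2p)$ are possible. We prove the inequality with

$$\delta^*=\frac1p\min\left\{\frac{2(r-p)}{d+2r},\ \frac{p+\frac{2r}{d+2r}\,s}{a+s}\right\}$$

for all $s\ge0$ and $1\le p<r\le\infty$. This exponent is always larger than theirs, holds without logarithmic loss, and is optimal for every Matérn kernel. Its value at $s=0$ also applies to measures without a density. Under a moment bound of finite order, we further characterize the translation-invariant kernels that admit some Hölder exponent, and we determine the logarithmic modulus of the Gaussian kernel and the optimal exponent for energy distances.

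## 1. Introduction

Many learning methods fit a distribution with one metric and are judged with another. The maximum mean discrepancy (MMD) is convenient for fitting, since it can be estimated at rate $n^{-1/2}$ and approximated with random features. The Wasserstein distance $W_p$ is a natural measure of success, since it dominates the variations of the risk in clustering, PCA and Lipschitz regression. Guarantees pass from the first metric to the second through inequalities of the form

$$W_p(\pi,\pi')\le C\,\mathrm{MMD}(\pi,\pi')^{\delta}\qquad\text{for all }\pi,\pi'\text{ in a model set }\mathfrak S. \tag{1}$$

Vayer and Gribonval (2023) studied (1) for translation-invariant kernels, with compressive statistical learning in view. Their main result (Theorem 15) concerns Sobolev densities with a bounded moment. Its exponent stays below $1/(2p)$ and does not improve with the smoothness of the densities, whereas their obstruction only excludes $\delta>1/p$. They leave the range in between open (Remark 19). For measures without a density, their bound has an additive error (Theorem 24).

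Our first contribution is to find the best exponent in (1) on both model sets (Theorems 2 and 5). It is the smaller of two numbers. One comes from moving a small mass over a long distance. The other comes from fast oscillations placed in the tails, and it couples the moment order with the smoothness.

Our second contribution concerns the kernel. We give a condition on its spectral measure that is necessary and sufficient for (1) to hold with some $\delta>0$ (Theorem 9), and we find what replaces (1) for very smooth kernels (Theorem 10). The method also gives the optimal exponent for energy distances (Theorem 11), improving the bounds of Modeste and Dombry (2024) and Letrouit and Mérigot (2026).

**Organization of the paper.** Section 2 presents necessary conditions, then sufficient conditions, and ends with related work. Section 3 draws a consequence for statistical learning. The proofs of Section 2 are in Appendix A.

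### 1.1 Notations and Definitions

**Measures and Sobolev norms.** We write $|x|$ for the Euclidean norm, $\langle x\rangle=(1+|x|^2)^{1/2}$, and $B(x,\rho)$ for the open ball. The distance $W_p$ uses the cost $|x-y|^p$. The moments of $\pi\in\mathcal P(\mathbb R^d)$ are $\mathrm M_r[\pi]=(\int|x|^r\,d\pi)^{1/r}$ and $\mathrm M_\infty[\pi]=\sup\{|x|:x\in\operatorname{supp}\pi\}$. For a finite signed measure or a function $\mu$, and $t\in\mathbb R$, we set

$$\hat\mu(\omega)=\int e^{-i\omega\cdot x}\,d\mu(x),\qquad \|\mu\|_{H^t}^2=\int\langle\omega\rangle^{2t}|\hat\mu(\omega)|^2\,d\omega .$$

For a Schwartz function $F$ and $h>0$, let $F_h(x)=h^{-d}F(x/h)$. We often use Peetre's inequality $\langle x+y\rangle^t\le2^{|t|/2}\langle x\rangle^t\langle y\rangle^{|t|}$.

**Kernels.** A TI kernel is a real, continuous, positive semi-definite kernel $\kappa(x,y)=\kappa_0(x-y)$. By Bochner's theorem, $\kappa_0(x)=\int e^{i\omega\cdot x}\,d\Lambda(\omega)$ for a finite symmetric measure $\Lambda\ge0$, called the spectral measure. The MMD is $\|\pi-\pi'\|_\kappa$, where

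$$\|\mu\|_\kappa^2=\iint\kappa\,d\mu\,d\mu=\int|\hat\mu|^2\,d\Lambda .$$

If $\kappa_0\in L_1$, then $d\Lambda=(2\pi)^{-d}\widehat{\kappa_0}\,d\omega$.

**Parameters.** Throughout, $1\le p<r\le\infty$, $s\ge0$ and $B,M>0$. We set

$$\theta=\frac{2r}{d+2r},\qquad\gamma=\frac{2(r-p)}{d+2r},$$

with $\theta=\gamma=1$ when $r=\infty$. The constants in $\lesssim$ and $\asymp$ may depend on these parameters, on $d$ and on the kernel, but never on the distributions being compared.

## 2. Sharp Control of Wasserstein Distances by Kernel Norms

We work with the two model sets of Vayer and Gribonval:

$$\mathfrak S_{M,r}=\{\pi\in\mathcal P(\mathbb R^d):\mathrm M_r[\pi]\le M\},\qquad \mathfrak S_{B,M,r,s}=\{f\,dx\in\mathfrak S_{M,r}:\|f\|_{H^s}\le B\}.$$

The letter $\mathfrak S$ stands for either of them, **with the convention $s=0$ when $\mathfrak S=\mathfrak S_{M,r}$**. We assume that $\mathfrak S$ has at least two elements, since otherwise (1) is trivial.

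**Definition 1.** Following Vayer and Gribonval, $(\mathfrak S,W_p)$ is *$(\kappa,\delta)$-embeddable* if (1) holds for some $C$. The *modulus* of $\kappa$ on $\mathfrak S$ is

$$\Omega(\varepsilon)=\sup\{W_p(\pi,\pi'):\pi,\pi'\in\mathfrak S,\ \|\pi-\pi'\|_\kappa\le\varepsilon\}.$$

For a TI kernel with $\kappa_0\in L_1$ and for $a>0$, consider the conditions

$$(\mathrm L_a):\ \ \widehat{\kappa_0}(\omega)\gtrsim\langle\omega\rangle^{-2a},\qquad\qquad(\mathrm U_a):\ \ \widehat{\kappa_0}(\omega)\lesssim\langle\omega\rangle^{-2a}.$$

Since $\widehat{\kappa_0}$ is continuous, $(\mathrm L_a)$ is exactly the assumption of Vayer and Gribonval (2023, Theorem 15), with $s_\kappa=2a$. The Matérn kernel of parameter $\nu$ satisfies both conditions with $a=\nu+d/2$. The exponent of interest is

$$\delta^*=\frac1p\min\Big\{\gamma,\ \frac{p+\theta s}{a+s}\Big\}. \tag{2}$$

### 2.1 Necessary Conditions

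Each term of (2) corresponds to an obstruction (proof in Appendix A.1).

**Theorem 2.** *Let $\kappa$ be a TI kernel with $\kappa_0\in L_1$, and let $0<\varepsilon\le1$.*

*(i) We have $\Omega(\varepsilon)^p\gtrsim\varepsilon^{\gamma}$.*

*(ii) Under $(\mathrm U_a)$, we also have $\Omega(\varepsilon)^p\gtrsim\varepsilon^{(p+\theta s)/(a+s)}$.*

*In particular, under $(\mathrm U_a)$, $(\kappa,\delta)$-embeddability implies $\delta\le\delta^*$.*

Both examples spread a mass of order $R^{-r}$ over a region of radius $R$ and modulate it by a sine wave. In (i) the wavelength is of order $R$. In (ii) it is the shortest one that the Sobolev constraint allows.

### 2.2 Sufficient Conditions: A Multiscale Bound

Vayer and Gribonval begin by bounding $W_p^p$ by a weighted total variation. That step does not exploit the fact that fast oscillations are cheap to transport. We replace it by the following inequality, proved in Appendix A.2. Let $\mathcal D=\{2^{-j}:j\ge1\}$.

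**Proposition 3.** *There are a Schwartz function $\varphi$ and a vector-valued Schwartz function $\Psi$, depending only on $d$ and $p$, with $\operatorname{supp}\hat\varphi\subset\{|\omega|\le1\}$ and $\operatorname{supp}\hat\Psi\subset\{\frac14\le|\omega|\le1\}$, such that the following holds. If $\mathrm M_p[\pi],\mathrm M_p[\pi']\le M$ and $\mu=\pi-\pi'$, then*

$$W_p^p(\pi,\pi')\le C\int\langle x\rangle^p|\varphi*\mu|\,dx+C\sum_{h\in\mathcal D}h^p\|\Psi_h*\mu\|_{L_1}, \tag{3}$$

*with $C=C(d,p,M)$. If $p>1$, the following stronger bound holds:*

$$W_p^p(\pi,\pi')\le C\int\langle x\rangle^p|\varphi*\mu|\,dx+C\int\sup_{h\in\mathcal D}h^p|\Psi_h*\mu|\,dx. \tag{4}$$

To connect this with the MMD, we measure $\hat\mu$ on frequency bands:

$$L_0=\|\hat\mu\|_{L_2(|\omega|\le1)},\qquad L(h)=\|\hat\mu\|_{L_2(1/(4h)\le|\omega|\le1/h)}.$$

**Corollary 4.** *Let $\pi,\pi'\in\mathfrak S_{M,r}$ and $\mu=\pi-\pi'$.*

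*(i) If $r<\infty$, then $W_p^p(\pi,\pi')\lesssim L_0^{\gamma}+\sum_{h\in\mathcal D}h^p\min\{1,L(h)\}^{\theta}$.*

*(ii) If $r=\infty$, then $W_p^p(\pi,\pi')\lesssim\|\mu\|_{H^{-p}}$.*

The proof is in Appendix A.3. Part (ii) relies on the supremum in (4), and it is the reason why no logarithm appears below when $a=p$.

### 2.3 Sufficient Conditions: Regular and Non-Regular Distributions

We can now state the main theorem (proof in Appendix A.4).

**Theorem 5.** *Let $1\le p<r\le\infty$, $s\ge0$ and $a>0$, and let $\delta^*$ be given by (2). Then*

$$\forall\pi,\pi'\in\mathfrak S,\qquad W_p(\pi,\pi')\lesssim\|\pi-\pi'\|_{H^{-a}}^{\delta^*}. \tag{5}$$

*Consequently, $(\mathfrak S,W_p)$ is $(\kappa,\delta^*)$-embeddable for every kernel satisfying $(\mathrm L_a)$. If $(\mathrm U_a)$ also holds, then*

$$\Omega(\varepsilon)\asymp\varepsilon^{\delta^*}\qquad\text{for }0<\varepsilon\le1 .$$

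The exponent of Vayer and Gribonval is $\gamma/(2p)$, and it requires $s\ge a$. In that range,

$$\frac{p+\theta s}{a+s}>\frac\theta2\ge\frac\gamma2,$$

so $\delta^*$ is strictly larger for every choice of parameters.

On $\mathfrak S_{M,r}$, which contains discrete measures, Theorem 5 gives the exponent $\min\{\gamma/p,\,1/a\}$ with no additive error. This is also the exponent on $\mathfrak S_{B,M,r,0}$, so an $L_2$ bound on the densities brings no gain.

**Remark 6.** Theorem 5 answers the question in Remark 19 of Vayer and Gribonval. For a Matérn kernel, an exponent above $1/(2p)$ is achievable if and only if $r>2p+d/2$ and $2p+(2\theta-1)s>a$. Every $\delta<1/p$ is achievable once $r$ and $s$ are large enough. The value $1/p$ is achievable if and only if $r=\infty$ and $a\le p$.

**Example 7.** Take the Laplacian kernel in the plane ($a=3/2$), with $p=1$, $r=9$ and $s=2$. The earlier exponent is $2/5$ and the optimal one is $4/5$. Without any density assumption, the optimal exponent is $2/3$.

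Next, consider Gaussian mixtures with bounded means, covariance eigenvalues in a compact subset of $(0,\infty)$, and any number of components. For every finite $r$ and $s$, they lie in some $\mathfrak S_{B,M,r,s}$. Under $(\mathrm L_a)$, every $\delta<1/p$ is therefore admissible, in place of every $\delta<1/(2p)$.

**Remark 8.** Theorem 14 of Vayer and Gribonval also has exponent $\gamma/(2p)$. It assumes only that $\kappa_0\in L_1$ and $\widehat{\kappa_0}>0$, and it concerns densities in $\mathfrak S_{M,r}$, $r<\infty$, that lie in a ball of the RKHS of $\kappa$. In that setting $L_0\lesssim\|\mu\|_\kappa$. Since $\int|\hat\mu|^2/\widehat{\kappa_0}\lesssim1$, Cauchy–Schwarz gives $L(h)\lesssim\|\mu\|_\kappa^{1/2}$. Corollary 4(i) thus raises that exponent to $\frac1p\min\{\gamma,\theta/2\}$.

### 2.4 General Translation-Invariant Kernels

A TI kernel separates probability measures exactly when $\Lambda$ gives positive mass to every ball (Sriperumbudur et al., 2010). Hölder control is equivalent to a polynomial form of this condition. The results of this subsection are proved in Appendix A.5.

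**Theorem 9.** *Let $r<\infty$ and let $\kappa$ be any TI kernel. Then $(\mathfrak S,W_p)$ is $(\kappa,\delta)$-embeddable for some $\delta>0$ if and only if there are $c,N>0$ such that*

$$\Lambda(B(\xi,\rho))\ge c\,\big(\rho/\langle\xi\rangle\big)^N\qquad\text{for all }\xi\in\mathbb R^d,\ 0<\rho\le1. \tag{6}$$

Condition (6) does not involve $p$, $r$ or $s$, and it allows $\widehat{\kappa_0}$ to vanish. For instance, the triangular kernel $\prod_i(1-|x_i|)_+$ has Fourier transform $\prod_i4\sin^2(\omega_i/2)/\omega_i^2$. It satisfies (6), because $\int_I\sin^2(t/2)\,dt\gtrsim|I|^3$ for intervals of length $|I|\le2$.

The Gaussian kernel violates (6). The next result gives its modulus.

**Theorem 10.** *Let $r<\infty$ and let $\kappa$ be a TI kernel with $\kappa_0\in L_1$ and $\widehat{\kappa_0}>0$. Set $\underline\kappa(T)=\min_{|\omega|\le T}\widehat{\kappa_0}(\omega)^{1/2}$.*

*(i) There is a constant $C$, independent of $\kappa$, such that for all $T\ge1$ and $\pi,\pi'\in\mathfrak S$,*

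$$W_p(\pi,\pi')\le C\Big(\frac{\|\pi-\pi'\|_\kappa}{\underline\kappa(T)}\Big)^{\gamma/p}+C\,T^{-1-\theta s/p}.$$

*(ii) Suppose that $c_1e^{-c_2|\omega|^\lambda}\le\widehat{\kappa_0}(\omega)\le c_3e^{-c_4|\omega|^\lambda}$ for some $\lambda,c_1,\dots,c_4>0$. Then, as $\varepsilon\to0$,*

$$\Omega(\varepsilon)\asymp\big(\log(1/\varepsilon)\big)^{-(p+\theta s)/(p\lambda)}.$$

Part (i) has the same exponent as Theorem 24 of Vayer and Gribonval. In their bound, the additive error is fixed by the width of the kernel. Here it can be made arbitrarily small for a given kernel.

### 2.5 Conclusion and Related Works

The table summarizes the exponents under $(\mathrm L_a)$. The first three are optimal under $(\mathrm U_a)$.

| Model set | Vayer and Gribonval | This paper |
|---|---|---|
| $\mathfrak S_{B,M,r,s}$, $s\ge a$ | $\gamma/(2p)$ | $\delta^*$ |
| $\mathfrak S_{B,M,r,s}$, $s<a$ | only with an additive error | $\delta^*$ |
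| $\mathfrak S_{M,r}$ | only with an additive error | $\min\{\gamma/p,1/a\}$ |
| Gaussian mixtures of Example 7 | any $\delta<1/(2p)$ | any $\delta<1/p$ |

#### 2.5.1 Multiscale Bounds and Compact Supports

Dyadic bounds on $W_p^p$ are classical (Fournier and Guillin, 2015; Weed and Bach, 2019). Niles-Weed and Berthet (2022) compare $W_p$ with Besov norms and show that regions of low density change the rates. Our lower bounds use this idea, together with the oscillating perturbations that are standard in nonparametric statistics.

The closest result to Proposition 3 is that of Zighem (2026, Theorem 1.3), who proves $W_p^p\lesssim\|\pi-\pi'\|_{B^{-p}_{1,1}}$ on a ball by constructing a coupling, and applies it to sliced distances. Inequality (3) is its counterpart for unbounded supports. The case $r=\infty$, $a\ne p$ of (5) can be derived from Zighem's inequality, and we do not regard that case as new. At $a=p$, that route loses a logarithm, which (4) removes. For $p=1$, Corollary 4(ii) is elementary and is close to the Coulomb transport inequality of Chafaï et al. (2018).

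Pegoraro (2026) studies inverse bounds for kernel embeddings in terms of smooth test functions, and shows that the Gaussian kernel has no Hölder inverse on a class of bounded densities with a common compact support.

Our proof of Proposition 3 inserts a smooth function between two Kantorovich potentials by means of a Whitney partition of unity. For the quadratic cost, such an insertion is Ilmanen's lemma (see Bernard, 2010). Bounds on $W_p^p$ by smooth test functions are due to Rio (2009) for $d=1$ and to Bołbotowski and Bouchitté (2024) for $p=2$.

#### 2.5.2 Energy Distances

For $0<\beta<1$, the MMD of the kernel $|x|^{2\beta}+|y|^{2\beta}-|x-y|^{2\beta}$ is a constant multiple of

$$\mathcal E_\beta(\pi,\pi')=\Big(\int|\hat\pi-\hat\pi'|^2\,|\omega|^{-d-2\beta}\,d\omega\Big)^{1/2}.$$

Building on Modeste and Dombry (2024), Letrouit and Mérigot (2026, Theorem 1.11) prove (1) for $\mathcal E_\beta$ on $\mathfrak S_{M,r}$, with exponent $\frac{r-p}{pr(d+\beta+1)-p\beta}$. Our method gives the following (proof in Appendix A.6).

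**Theorem 11.** *Let $r<\infty$ and $a=\beta+d/2$, and let $\Omega$ be the modulus of $\mathcal E_\beta$ on $\mathfrak S$. Set*

$$\delta_\beta=\frac1p\min\Big\{\frac{r-p}{r-\beta},\ \frac{p+\theta s}{a+s}\Big\}.$$

*For $0<\varepsilon\le1$, we have $\Omega(\varepsilon)\asymp\varepsilon^{\delta_\beta}$ if $p\ne\theta a$. If $p=\theta a$, then*

$$\varepsilon^{\delta_\beta}\lesssim\Omega(\varepsilon)\lesssim\varepsilon^{\delta_\beta}\big(\log(e/\varepsilon)\big)^{1/p}.$$

On $\mathfrak S_{M,r}$, this exponent equals $\min\{\frac{r-p}{p(r-\beta)},\frac{2}{d+2\beta}\}$. Both terms are strictly larger than the earlier exponent.

## 3. Application to Statistical Learning

Consider a learning task with hypothesis space $\mathcal H$, a non-negative loss, and risk $\mathcal R(\pi,\mathsf h)$. Vayer and Gribonval call the task *$p$-Wasserstein regular* if

$$\|\pi-\pi'\|_{\mathcal L(\mathcal H),p}:=\sup_{\mathsf h\in\mathcal H}\big|\mathcal R(\pi,\mathsf h)^{1/p}-\mathcal R(\pi',\mathsf h)^{1/p}\big|\lesssim W_p(\pi,\pi').$$

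They prove this property for K-means, PCA and Lipschitz regression, among other tasks.

**Corollary 12.** *For a $p$-Wasserstein regular task and a kernel satisfying $(\mathrm L_a)$,*

$$\forall\pi,\pi'\in\mathfrak S,\qquad\|\pi-\pi'\|_{\mathcal L(\mathcal H),p}\lesssim\|\pi-\pi'\|_\kappa^{\delta^*}. \tag{7}$$

*Let $\pi_n$ be the empirical measure of $n$ i.i.d. samples from $\pi\in\mathfrak S$. Let $\tilde\pi$ minimize $\|\cdot-\pi_n\|_\kappa$ over $\mathfrak S$ up to $n^{-1/2}$, and let $\hat{\mathsf h}$ minimize $\mathcal R(\tilde\pi,\cdot)$. For $0<\alpha<1$, with probability at least $1-\alpha$,*

$$\mathcal R(\pi,\hat{\mathsf h})^{1/p}-\inf_{\mathsf h}\mathcal R(\pi,\mathsf h)^{1/p}\lesssim(\alpha n)^{-\delta^*/2}.$$

*Proof.* Theorem 5 gives (7). The excess risk above is at most $2\|\pi-\tilde\pi\|_{\mathcal L(\mathcal H),p}$, and $\|\pi-\tilde\pi\|_\kappa\le2\|\pi-\pi_n\|_\kappa+n^{-1/2}$. We conclude with $\mathbb E\|\pi-\pi_n\|_\kappa^2\le\kappa_0(0)/n$ and Markov's inequality. ∎

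Inequality (7) is the *kernel Hölder LRIP* used in compressive learning. For the Gaussian mixtures of Example 7, the rate obtained by this route improves from nearly $n^{-1/(4p)}$ to nearly $n^{-1/(2p)}$, with no separation assumption. Replacing the MMD by a finite-dimensional sketch is a separate step, which we do not address.

## 4. Conclusion & Perspectives

For kernels of Matérn type, we have determined the modulus of $W_p$ with respect to the MMD, up to constants, for every dimension, moment order and Sobolev smoothness. For $r<\infty$, we have also identified all TI kernels with a Hölder modulus.

We have not determined the best exponent for kernels whose Fourier transform has zeros, nor the power of the logarithm in the case $p=\theta a$ of Theorem 11. The dependence of the constants on the dimension also remains to be studied.

## Appendix A. Proofs of Section 2

### A.1 Proof of Theorem 2

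All our lower bounds come from one family of pairs.

**Lemma 13.** *There is $c_0\in(0,1]$ with the following property. Let $R\ge1$, $|\xi|\ge1/R$ and*

$$0<m\le c_0\min\{R^{-r},\ R^{d/2}\langle\xi\rangle^{-s}\}.$$

*When $r=\infty$, only $R=1$ is allowed, and $R^{-r}=1$. Then there are $\pi_\pm\in\mathfrak S$ such that, with $\mu=\pi_+-\pi_-$,*

$$W_p^p(\pi_+,\pi_-)\gtrsim m|\xi|^{-p},\qquad\|\mu\|_{H^t}\le C_t\,mR^{-d/2}\langle\xi\rangle^t\quad(t\in\mathbb R). \tag{8}$$

*If $r<\infty$, we also have*

$$|\hat\mu|\le m\big(\mathbf 1_{B(\xi,1/R)}+\mathbf 1_{B(-\xi,1/R)}\big). \tag{9}$$

*Proof.* **Step 1: a base point.** We first find a compactly supported $\pi_0\in\mathfrak S$ that satisfies the constraints of $\mathfrak S$ strictly. For $\mathfrak S_{M,r}$, take the Dirac mass at $0$.

For $\mathfrak S_{B,M,r,s}$, let $f$ be the average of two distinct densities of the model set. Strict convexity gives $\|f\|_{H^s}<B$. For $t>1$, replacing $f$ by $t^df(t\,\cdot)$ divides the moment by $t$ and multiplies the norm by at most $t^{s+d/2}$. For $t$ close to $1$, both constraints are then strict. If $r<\infty$, we also multiply by a smooth cutoff at a large radius and renormalize. As the radius grows, the density converges in $H^s$ and its $r$-th moment converges, so the constraints remain strict.

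**Step 2: the pair.** We fix an even Schwartz probability density $g$ and a function $0\le\chi\in C_c^\infty$ with

$$\int\chi g>0,\qquad\operatorname{supp}\chi\subset\{|x|>\mathrm M_\infty[\pi_0]\}.$$

- If $r=\infty$, take $g$ supported in $\{\mathrm M_\infty[\pi_0]<|x|<M\}$ and $\chi=g$.
- If $r<\infty$, take $g$ proportional to the square of the Fourier transform of a nonzero real even function in $C_c^\infty(B(0,1/2))$. Then $|\hat g|\le\mathbf 1_{B(0,1)}$. Since $g$ is real-analytic, it vanishes on no open set, so $\chi$ exists.

Define

$$\pi_\pm=(1-m)\pi_0+m\,g_R(x)\big(1\pm\sin(\xi\cdot x)\big)\,dx .$$

These are probability measures because $g$ is even. We have

$$\hat\mu(\omega)=-im\big(\hat g(R(\omega-\xi))-\hat g(R(\omega+\xi))\big).$$

This gives (9) and, by Peetre's inequality and $R\ge1$, the second bound in (8).

The density added to $(1-m)\pi_0$ has $H^s$ norm at most $CmR^{-d/2}\langle\xi\rangle^s\le Cc_0$. If $r<\infty$, it contributes at most $CmR^r\le Cc_0$ to $\mathrm M_r^r$. If $r=\infty$, it is supported in $B(0,M)$. Hence $\pi_\pm\in\mathfrak S$ for $c_0$ small.

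**Step 3: the transport cost.** The function $F(x)=\chi(x/R)\sin(\xi\cdot x)$ is $C|\xi|$-Lipschitz, since $1/R\le|\xi|$. Moreover

$$\int F\,d\mu=2mJ(R\xi),\qquad J(z)=\int\chi(y)g(y)\sin^2(z\cdot y)\,dy .$$

The function $J$ is continuous, is positive for $z\ne0$, and tends to $\frac12\int\chi g$ at infinity. It is therefore bounded below by a positive constant on $\{|z|\ge1\}$.

The function $F$ vanishes outside $E=R\operatorname{supp}\chi$. Since $\pi_0(E)=0$, we have $\pi_+(E)+\pi_-(E)\le2m$. For an optimal coupling $\Gamma$ of $\pi_+$ and $\pi_-$, Hölder's inequality gives

$$m\lesssim\int F\,d\mu\lesssim|\xi|\int|x-y|\,\mathbf 1_{\{x\in E\text{ or }y\in E\}}\,d\Gamma\le|\xi|\,W_p(\pi_+,\pi_-)\,(2m)^{1-1/p}.$$

This is the first bound in (8). ∎

*Proof of Theorem 2.* Since $\Omega$ is nondecreasing, it suffices to treat small $\varepsilon$.

(i) The function $\widehat{\kappa_0}$ is bounded, so $\|\mu\|_\kappa\lesssim\|\mu\|_{H^0}$. If $r<\infty$, apply Lemma 13 with

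$$|\xi|=2/R,\qquad m\asymp R^{-r}. \tag{10}$$

Then $\|\mu\|_\kappa\le CR^{-r-d/2}$ and $W_p^p\gtrsim R^{p-r}$. Choosing $R$ so that $CR^{-r-d/2}=\varepsilon$ proves the claim. If $r=\infty$, take $R=|\xi|=1$ and let $m$ be a small multiple of $\varepsilon$.

(ii) For $T\ge2$, take

$$|\xi|=T,\qquad R=T^{2s/(d+2r)},\qquad m\asymp T^{-\theta s}. \tag{11}$$

This choice is admissible: $R^{d/2}T^{-s}=T^{-\theta s}$, and $R^{-r}=T^{-\theta s}$ when $r<\infty$. By $(\mathrm U_a)$ and (8), we have $\|\mu\|_\kappa\le CT^{-a-s}$ and $W_p^p\gtrsim T^{-p-\theta s}$. We conclude by choosing $T$ so that $CT^{-a-s}=\varepsilon$. ∎

### A.2 Proof of Proposition 3

We construct a nearly optimal test function that is smooth at a local length scale $\ell(x)$. In this subsection, constants depend only on $d$, $p$, $M$ and the order $k$ of differentiation.

**Lemma 14.** *Let $\mathrm M_p[\pi],\mathrm M_p[\pi']\le M$ and $0<\eta\le1$. There are a bounded smooth function $u$ and a bounded continuous function $\ell\ge\eta^{1/p}$ such that:*

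*(a) $W_p^p(\pi,\pi')\le\int u\,d(\pi-\pi')+\eta$;*

*(b) $|\nabla^ku|\le C_k\,\ell^{\,p-k}$ for all $k\ge1$;*

*(c) $\ell(x)\le C\langle x\rangle$;*

*(d) for every $h>0$ there is a smooth $\zeta:\mathbb R^d\to[0,1]$, equal to $1$ on $\{\ell<h/2\}$ and to $0$ on $\{\ell>2h\}$, with $|\nabla^k\zeta|\le C_k\,\ell^{-k}$ for all $k\ge0$.*

*Proof.* By Kantorovich duality (Villani, 2009, Theorem 5.10), $W_p^p(\pi,\pi')$ is the supremum of $\int\phi\,d\pi-\int\psi\,d\pi'$ over bounded continuous pairs with $\phi(x)-\psi(y)\le|x-y|^p$. The zero pair is admissible, so we may fix a pair whose value is at least $\max\{0,W_p^p-\eta/2\}$.

**Step 1: an intermediate potential.** Let

$$v(z)=\max_x\{\phi(x)-2|x-z|^p\},$$

and let $D(z)$ be the largest distance from $z$ to a maximizer. Both functions are bounded, and $v\ge\phi$. Using a maximizer for one point as a competitor for the other gives

$$|v(z)-v(z')|\le2p\,|z-z'|\,\big(\max\{D(z),D(z')\}+|z-z'|\big)^{p-1}. \tag{12}$$

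Let $x'$ be a maximizer for $z'$ at distance $D(z')$. The inequality $\psi(z)\ge\phi(x')-|x'-z|^p$ gives

$$\psi(z)\ge v(z')+2D(z')^p-\big(D(z')+|z-z'|\big)^p. \tag{13}$$

**Step 2: the length scale.** Fix $A=A(p)\ge1$ so large that

$$2-(1+A^{-1})^p-2pA^{-1}(1+A^{-1})^{p-1}\ge\tfrac12,$$

and define

$$\ell(z)=\max\Big\{\eta^{1/p},\ \sup_{z'}\big(D(z')-A|z-z'|\big)\Big\}.$$

This function is bounded and $A$-Lipschitz, and $\ell\ge D$. We claim that

$$v+\tfrac12\ell^p\le\psi+\tfrac12\eta. \tag{14}$$

Taking $z'=z$ in (13) gives $\psi\ge v+D^p$. This proves (14) at the points where $\ell(z)=\max\{\eta^{1/p},D(z)\}$.

At any other point $z$, the value $\ell(z)$ is the supremum of $D(z')-A|z-z'|$ over those $z'$ for which this quantity exceeds $D(z)$. Such a point $z'$ satisfies $D(z)\le D(z')$ and $|z-z'|\le D(z')/A$. By (12), (13) and the choice of $A$,

$$\psi(z)-v(z)\ge\tfrac12D(z')^p\ge\tfrac12\big(D(z')-A|z-z'|\big)^p .$$

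Taking the supremum over these $z'$ proves (14).

**Step 3: growth.** By (14) and the definition of $v$, for all $x,y$,

$$\tfrac12\ell(y)^p\le\psi(y)-\phi(x)+2|x-y|^p+\tfrac12 .$$

We integrate against $\pi\otimes\pi'$ and use $\int\phi\,d\pi\ge\int\psi\,d\pi'$. This gives $\int\ell^p\,d\pi'\le4(2M)^p+1$. Integrating $\ell(x)\le\ell(y)+A|y|+A|x|$ against $d\pi'(y)$ then gives (c).

**Step 4: smoothing.** Let $0<\tau\le1/(10A)$, to be fixed below, and set $\rho=\tau\ell$. This function is $\frac1{10}$-Lipschitz and lies between two positive constants. Choose a maximal family of disjoint balls $B(z_i,\rho(z_i)/8)$.

By maximality, the balls $B(z_i,\rho(z_i)/2)$ cover $\mathbb R^d$. On $B_i=B(z_i,\rho(z_i))$ we have $|\ell-\ell(z_i)|\le\ell(z_i)/10$. Comparing volumes shows that each point belongs to at most $C(d)$ of the balls $B_i$. Normalizing rescaled bump functions, we obtain a smooth partition of unity $\chi_i\ge0$ with $\operatorname{supp}\chi_i\subset B_i$ and $|\nabla^k\chi_i|\le C_k(\tau\ell)^{-k}$.

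Let $w=v+\frac14\ell^p$. From (12), the bound $D\le\ell$ and the Lipschitz bound on $\ell$, we get

$$|w(z)-w(z_i)|\le C(p)\,\tau\,\ell(z)^p\qquad(z\in B_i).$$

We fix $\tau$ so that $C(p)\tau\le\frac14$, and set $u=\sum_iw(z_i)\chi_i$. Then $|u-w|\le\frac14\ell^p$, so by (14),

$$\phi\le v\le u\le v+\tfrac12\ell^p\le\psi+\tfrac12\eta .$$

This proves (a). For $k\ge1$ we have $\sum_i\nabla^k\chi_i=0$, hence

$$\nabla^ku(z)=\sum_i\big(w(z_i)-w(z)\big)\nabla^k\chi_i(z),$$

which proves (b). Finally, $\zeta=\sum_{i:\,\ell(z_i)\le h}\chi_i$ satisfies (d). ∎

*Proof of Proposition 3.* Let $\varphi$ be a real even Schwartz function with $\hat\varphi=1$ on $B(0,1/2)$ and $\operatorname{supp}\hat\varphi\subset B(0,1)$. Fix an integer $n\ge p/2$ and define Schwartz functions $\Phi,G,K$ by

$$\hat\Phi(\omega)=\hat\varphi(\omega)-\hat\varphi(2\omega),\qquad\hat G=-i\omega|\omega|^{-2}\hat\Phi,\qquad\hat K=(-|\omega|^2)^{-n}\hat G .$$

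Their Fourier transforms are supported in $\{\frac14\le|\omega|\le1\}$, and

$$\Phi_h=h\operatorname{div}G_h,\qquad G_h=h^{2n}\Delta^nK_h .$$

We set $\Psi=(G,K)$.

Take $u$ and $\ell$ from Lemma 14. The function $u$ and all its derivatives are bounded. In particular, $u=\varphi*u+\sum_{h\in\mathcal D}\Phi_h*u$ with uniform convergence, so

$$\int u\,d\mu=\int u\,(\varphi*\mu)\,dx+\sum_{h\in\mathcal D}\int u\,(\Phi_h*\mu)\,dx .$$

By (b) and (c), $|u(x)-u(0)|\lesssim\langle x\rangle^p$. Since $\int\varphi*\mu=0$, the first term is at most $C\int\langle x\rangle^p|\varphi*\mu|$.

Fix $h\in\mathcal D$ and take $\zeta$ from (d). The functions $G_h*\mu$ and $K_h*\mu$ are integrable together with all their derivatives, so we may integrate by parts:

$$\int u\,(\Phi_h*\mu)=-h\int\zeta\,\nabla u\cdot(G_h*\mu)-h^{2n+1}\int\Delta^n\big((1-\zeta)\nabla u\big)\cdot(K_h*\mu).$$

By (b), (d) and the Leibniz rule,

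$$|\zeta\nabla u|\lesssim\ell^{\,p-1}\mathbf 1_{\{\ell\le2h\}},\qquad\big|\Delta^n\big((1-\zeta)\nabla u\big)\big|\lesssim\ell^{\,p-1-2n}\mathbf 1_{\{\ell\ge h/2\}}.$$

Let $b(t)=\min\{t^{p-1},t^{-1}\}$. Since $p-1-2n\le-1$, we obtain

$$\Big|\int u\,(\Phi_h*\mu)\Big|\lesssim h^p\int b\big(\ell(x)/h\big)\,|\Psi_h*\mu(x)|\,dx .$$

We sum over $h$, use (a), and let $\eta\to0$. The bound $b\le1$ gives (3). If $p>1$, then $\sum_{h\in\mathcal D}b(t/h)\le C(p)$ for every $t>0$, which gives (4). ∎

### A.3 Proof of Corollary 4

(i) We apply the truncation argument of Vayer and Gribonval (2023, Proposition 13) on each frequency band. Suppose that $\int\langle x\rangle^r|F|\lesssim1$, and let $0\le q<r$. For $R\ge1$, Cauchy–Schwarz on $B(0,R)$ gives

$$\int\langle x\rangle^q|F|\lesssim R^{q+d/2}\|F\|_{L_2}+R^{q-r}.$$

When $0<\|F\|_{L_2}\le1$, we choose $R=\|F\|_{L_2}^{-2/(d+2r)}$. When $\|F\|_{L_2}>1$, we use the moment bound directly. In all cases,

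$$\int\langle x\rangle^q|F|\lesssim\min\{1,\|F\|_{L_2}\}^{2(r-q)/(d+2r)}.$$

By Peetre's inequality, the moment assumption holds for $F=\varphi*\mu$, and for $F=\Psi_h*\mu$ uniformly in $0<h\le1$. Taking $q=p$ and $q=0$ respectively, and using Plancherel's formula, we get

$$\int\langle x\rangle^p|\varphi*\mu|\lesssim L_0^\gamma,\qquad\|\Psi_h*\mu\|_{L_1}\lesssim\min\{1,L(h)\}^\theta\quad(0<h\le1). \tag{15}$$

Inserting these bounds in (3) proves (i).

(ii) Fix $\chi\in C_c^\infty(B(0,M+1))$ equal to $1$ on $B(0,M)$.

Suppose first that $p=1$. If $F$ is $1$-Lipschitz with $F(0)=0$, then $\|\chi F\|_{H^1}\lesssim1$. Hence $\int F\,d\mu=\int\chi F\,d\mu\lesssim\|\mu\|_{H^{-1}}$, and Kantorovich–Rubinstein duality concludes.

Suppose now that $p>1$. We split the integrals in (4) at $|x|=2M+2$. On the inner ball, we bound the supremum over $h$ by the $\ell_2$ norm. By Cauchy–Schwarz and Plancherel's formula, this region contributes at most

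$$C\Big(L_0^2+\sum_{h\in\mathcal D}h^{2p}L(h)^2\Big)^{1/2}\lesssim\|\mu\|_{H^{-p}} .$$

For $|x|>2M+2$ and $y\in\operatorname{supp}\chi$, we have $|x-y|\ge|x|/2$. Let $k=\lceil p\rceil$ and $N=d+k+1$. The decay of $\Psi$ and of its derivatives gives, for $h\le1$,

$$|\Psi_h*\mu(x)|\lesssim\|\chi\,\Psi_h(x-\cdot)\|_{H^k}\,\|\mu\|_{H^{-p}}\lesssim h^{-d-k}(|x|/h)^{-N}\|\mu\|_{H^{-p}}\le|x|^{-N}\|\mu\|_{H^{-p}} .$$

The same bound holds for $\varphi*\mu$. Since $N>d+p$, the outer region also contributes at most $C\|\mu\|_{H^{-p}}$. ∎

### A.4 Proof of Theorem 5

Let $\mu=\pi-\pi'$ and $\varepsilon=\|\mu\|_{H^{-a}}$. Since $W_p\le2M$ on $\mathfrak S$, we may assume that $0<\varepsilon\le1$. Set $T=\varepsilon^{-1/(a+s)}$.

**The case $r<\infty$.** We have $L_0\lesssim\varepsilon$ and $L(h)\lesssim\varepsilon h^{-a}$ for $h\le1$. We also have

$$\min\{1,L(h)\}\lesssim h^s\qquad(0<h\le1). \tag{16}$$

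On $\mathfrak S_{B,M,r,s}$ this follows from $\|\mu\|_{H^s}\le2B$. On $\mathfrak S_{M,r}$ it is trivial, because $s=0$.

We use the bound $L(h)\lesssim\varepsilon h^{-a}$ for $h\ge1/T$, and (16) for $h<1/T$. Corollary 4(i) gives

$$W_p^p\lesssim\varepsilon^\gamma+\varepsilon^\theta\sum_{h\in\mathcal D,\ h\ge1/T}h^{p-\theta a}+T^{-p-\theta s}.$$

If $\theta a>p$, the middle term is at most $C\varepsilon^\theta T^{\theta a-p}=CT^{-p-\theta s}$. If $\theta a\le p$, it is at most $C\varepsilon^\theta\log(e/\varepsilon)\lesssim\varepsilon^\gamma$, because $\gamma<\theta$. In both cases,

$$W_p^p\lesssim\varepsilon^\gamma+\varepsilon^{(p+\theta s)/(a+s)}\lesssim\varepsilon^{p\delta^*}.$$

**The case $r=\infty$ and $a\le p$.** Here $\delta^*=1/p$, and Corollary 4(ii) gives $W_p^p\lesssim\|\mu\|_{H^{-p}}\le\varepsilon$.

**The case $r=\infty$ and $a>p$.** On $\mathfrak S_{B,M,\infty,s}$, we use Corollary 4(ii) and split the frequencies at $\langle\omega\rangle=T$:

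$$W_p^p\lesssim\|\mu\|_{H^{-p}}\le T^{a-p}\varepsilon+2BT^{-p-s}\lesssim\varepsilon^{(p+s)/(a+s)}.$$

On $\mathfrak S_{M,\infty}$ we have $\delta^*=1/a$. Choose a finite $r'$ with $\frac{2(r'-p)}{d+2r'}\ge\frac pa$, which is possible since $p<a$. The first case, applied on $\mathfrak S_{M,r'}\supset\mathfrak S_{M,\infty}$, gives the exponent $1/a$.

This proves (5). Under $(\mathrm L_a)$ we have $\|\mu\|_{H^{-a}}\lesssim\|\mu\|_\kappa$, which gives embeddability. The matching lower bound is Theorem 2. ∎

### A.5 Proofs of Theorems 9 and 10

*Proof of Theorem 9.* Assume (6). Let $\pi,\pi'\in\mathfrak S$ and $\mu=\pi-\pi'$. The function $\hat\mu$ is $2M$-Lipschitz and bounded by $2$. If $t=|\hat\mu(\xi)|>0$, then $|\hat\mu|\ge t/2$ on the ball with center $\xi$ and radius $t/(4M+2)\le1$. Hence $\|\mu\|_\kappa^2\gtrsim t^{N+2}\langle\xi\rangle^{-N}$, and therefore

$$|\hat\mu(\xi)|\lesssim\langle\xi\rangle\,\|\mu\|_\kappa^{2/(N+2)}\qquad\text{for all }\xi .$$

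With $a=2+d/2$, this gives $\|\mu\|_{H^{-a}}\lesssim\|\mu\|_\kappa^{2/(N+2)}$. Embeddability follows from (5).

Conversely, assume $(\kappa,\delta)$-embeddability, and fix $\xi_0\in\mathbb R^d$ and $0<\rho\le1$. Choose $\xi$ with $|\xi-\xi_0|=\rho/2$ and $|\xi|\ge\rho/2$. Apply Lemma 13 with $R=2/\rho$ and $m=c_0R^{-r}\langle\xi\rangle^{-s}$. Since $\Lambda$ is symmetric and $B(\xi,1/R)\subset B(\xi_0,\rho)$, the bounds (8) and (9) give

$$\|\mu\|_\kappa^2\le4\Lambda(B(\xi_0,\rho)),\qquad W_p^p(\pi_+,\pi_-)\gtrsim\rho^r\langle\xi_0\rangle^{-s-p}.$$

Thus (6) holds with $N=2\max\{r,s+p\}/(p\delta)$. ∎

*Proof of Theorem 10.* (i) The quantity $L_0$, and $L(h)$ for $h\ge1/T$, are at most $(2\pi)^{d/2}\|\mu\|_\kappa/\underline\kappa(T)$. We insert this in Corollary 4(i), using $\min\{1,t\}^\theta\le t^\gamma$ for these terms and (16) for $h<1/T$. This gives

$$W_p^p\le C\big(\|\mu\|_\kappa/\underline\kappa(T)\big)^\gamma+CT^{-p-\theta s}.$$

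(ii) For the upper bound, take $T^\lambda=c_2^{-1}\log(1/\varepsilon)$ in (i). Then $\underline\kappa(T)\ge\sqrt{c_1\varepsilon}$, so the first term is bounded by a positive power of $\varepsilon$, up to a constant.

For the lower bound, take the pair given by (11). By (9), $\hat\mu$ is bounded by $2$ and supported in two unit balls contained in $\{|\omega|\ge T/2\}$. Hence $\|\mu\|_\kappa^2\lesssim e^{-c_4(T/2)^\lambda}$. If $T$ is a large enough multiple of $(\log(1/\varepsilon))^{1/\lambda}$, then $\|\mu\|_\kappa\le\varepsilon$, while $W_p^p\gtrsim T^{-p-\theta s}$. ∎

### A.6 Proof of Theorem 11

**Lower bound.** For the pair (10), the bound (9) shows that $|\hat\mu|\le2m$ and that $\hat\mu$ is supported in $\{1/R\le|\omega|\le3/R\}$. Hence

$$\mathcal E_\beta\lesssim mR^{a-d/2}\asymp R^{\beta-r},\qquad W_p^p\gtrsim R^{p-r}.$$

For the pair (11), $\hat\mu$ is supported in $\{|\omega|\ge1\}$. Hence

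$$\mathcal E_\beta\lesssim\|\mu\|_{H^{-a}}\lesssim T^{-a-s},\qquad W_p^p\gtrsim T^{-p-\theta s}.$$

Together, these give $\Omega(\varepsilon)\gtrsim\varepsilon^{\delta_\beta}$.

**Upper bound.** Let $\pi,\pi'\in\mathfrak S$ with $\mathcal E_\beta(\pi,\pi')\le\varepsilon\le1$, and let $\mu=\pi-\pi'$. We first show that, for a fixed real Schwartz function $F$ and all $0<h\le S$,

$$\int\langle x/S\rangle^p|F_h*\mu|\,dx\lesssim\varepsilon h^{-a}S^{d/2}+S^{-r}. \tag{17}$$

The left-hand side equals $\int U\,d\mu$, where

$$U(y)=\int F_h(x-y)\,\langle x/S\rangle^p\operatorname{sign}\big(F_h*\mu(x)\big)\,dx .$$

By Peetre's inequality and $h\le S$, we have $|\nabla^kU(y)|\le C_kh^{-k}\langle y/S\rangle^p$ for all $k\ge0$.

Let $V=\chi(\cdot/S)\,U$, where $\chi\in C_c^\infty(B(0,2))$ equals $1$ on $B(0,1)$. Then $\|\nabla^kV\|_{L_2}\le C_kh^{-k}S^{d/2}$. Hölder's inequality between $k=0$ and $k=\lceil a\rceil$ gives $\||\omega|^a\hat V\|_{L_2}\lesssim h^{-a}S^{d/2}$. By Cauchy–Schwarz in the Fourier domain,

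$$\Big|\int V\,d\mu\Big|\lesssim\varepsilon h^{-a}S^{d/2}.$$

The difference $U-V$ vanishes on $B(0,S)$, so $|U-V|(y)\lesssim|y/S|^r$ and $|\int(U-V)\,d\mu|\lesssim S^{-r}$. This proves (17).

Set $R=\varepsilon^{-1/(r-\beta)}\ge1$ and $T=\varepsilon^{-1/(a+s)}$. We apply (3) to the images of $\pi$ and $\pi'$ under $x\mapsto x/R$, and undo the dilation:

$$W_p^p(\pi,\pi')\lesssim R^p\int\langle x/R\rangle^p|\varphi_R*\mu|\,dx+\sum_{h\in R\mathcal D}h^p\|\Psi_h*\mu\|_{L_1}.$$

For $h\le R$, the radius $S=(h^a/\varepsilon)^{2/(d+2r)}$ satisfies $S\ge h$, with equality when $h=R$. For this $S$, the right-hand side of (17) equals $2S^{-r}=2(\varepsilon h^{-a})^\theta$.

We use this for $\varphi$ with $h=R$, and for the components of $\Psi$ with $h\ge1/T$. For $h<1/T$, we use (15) and (16). The result is

$$W_p^p\lesssim R^{p-r}+\varepsilon^\theta\sum_{h\in R\mathcal D,\ h\ge1/T}h^{p-\theta a}+T^{-p-\theta s}.$$

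The quantity $\varepsilon^\theta h^{p-\theta a}$ equals $R^{p-r}=\varepsilon^{(r-p)/(r-\beta)}$ at $h=R$, and $T^{-p-\theta s}=\varepsilon^{(p+\theta s)/(a+s)}$ at $h=1/T$. If $p\ne\theta a$, the geometric sum is at most a constant times the larger of these two values, which is $\varepsilon^{p\delta_\beta}$. If $p=\theta a$, it consists of $O(\log(e/\varepsilon))$ terms equal to $\varepsilon^{p\delta_\beta}$. ∎
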